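\documentclass[10pt]{article}

\usepackage[margin=1.9cm]{geometry}
\usepackage[english]{babel}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathcal A}
\newcommand{\SA}{\mathcal S}
\newcommand{\ninf}{\nu\to\infty}
\newcommand{\limnu}{\lim_{\ninf}}
\newcommand{\cd}{\xrightarrow{d}}
\newcommand{\pr}[1]{\mathbb P\left(#1\right)}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A short proof of the limit law for transition times\\ in complete partite random-access networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a random-access network whose conflict graph is a fixed complete partite graph. Users in the same component share an activation rate, and all rates tend to infinity, possibly at different speeds. Assuming that certain ratios of the rates converge, Zocca, Borst and van Leeuwaarden found the asymptotic mean and the limit law of the transition time between two components. We give a short proof of both results under the same assumptions. Summing the first-step equation for the Laplace transform along each branch of the state space gives elementary two-sided bounds. The mean and the law are two limits of these bounds.
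\end{abstract}

\noindent\textbf{Keywords:} wireless random-access networks; hitting times; Laplace transforms; electrical networks; starvation phenomena.

\section{Introduction}
\label{sec1}

In a random-access network, finitely many users compete for one wireless medium. The users are the vertices of a \textit{conflict graph}, and two adjacent users cannot transmit at the same time. An idle user with no active neighbor starts transmitting at its \textit{activation rate}, and an active user stops at rate one. The set of active users is then a reversible Markov process on the independent sets of the graph. The stationary probability of a set is proportional to the product of the activation rates of its members~\cite{Kelly79}. When these rates are large, the process can stay near one maximal independent set for a long time, during which the other users are starved.

For complete partite graphs, Zocca, Borst and van Leeuwaarden~\cite{ZBvL14} determined the asymptotic mean and the limit law of the time needed to move from one component to another. They allow each component its own activation rate, which extends their earlier work~\cite{ZBvL12} on equal rates. The limit law need not be exponential, since the process may be trapped in other components on its way. Complete partite graphs also serve as an example of non-exponentiality in~\cite[Section~3.7]{NZB15}, and the complete bipartite graph is treated by potential theory in~\cite[Example~4.1]{HNT17}.

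The only proof of the general result that we know of is the one in~\cite{ZBvL14}. It writes the transition time as a geometric sum of excursions. The exponential law of a single excursion comes from the spectral representation of birth-and-death passage times~\cite{KMcG59,K71} and Gershgorin's theorem. Components that are visited many times require a variance estimate and a law of large numbers for random sums. Two further lemmas show that the time needed inside the target component has negligible mean, and that terms with negligible mean can be discarded.

In the present paper we replace all these steps by one identity. We multiply the first-step equation for the Laplace transform by the stationary weights and sum it over the states on one side of an edge. This gives upper and lower bounds that hold for every value $\lambda>0$ of the transform variable. Letting $\lambda\downarrow0$ yields the mean, and taking $\lambda$ inversely proportional to the mean yields the limit law. Apart from the Markov property, the only result we use is the continuity theorem for Laplace transforms.

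The identity is classical. In the electrical description of reversible chains~\cite{DS84} it is Kirchhoff's current law for a tree of resistors and capacitors, and summing it along a path is the standard way to compute the Elmore delay of such a tree~\cite{E48,RPH83}. As $\lambda\downarrow0$ it reduces to the known formula for mean hitting times on trees, see e.g.~\cite[Lemma~3.1]{B10}. The idea of studying metastability through a resolvent equation whose solution is nearly constant on each well is developed by Landim, Marcondes and Seo~\cite{LMS21}. Our contribution is the observation that, in the present model, the identity controls each branch with a \textit{relative} error that does not depend on $\lambda$. One estimate therefore covers all branches other than the target, however often they are visited.

\section{Model description}
\label{sec2}

The users are divided into $K\geq2$ components of fixed sizes $L_1,\dots,L_K\geq1$. Two users are in conflict exactly when their components differ. Each user in component $k$ has activation rate $f_k=f_k(\nu)>0$, where $f_k(\nu)\to\infty$ as $\ninf$. We usually omit $\nu$ from the notation, and write $a\sim b$ if $a/b\to1$ as $\ninf$.

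Let $(k,l)$ be the state in which $l$ users of component $k$ are active. The empty state is denoted by $0$, and also by $(k,0)$ for any $k$. By symmetry, the state $X(t)$ at time $t$ is a Markov process on
\[
\Omega=\{0\}\cup\bigcup_{k=1}^K\B_k,\qquad \B_k:=\{(k,l):1\leq l\leq L_k\},
\]
with transition rates
\[
q((k,l-1),(k,l))=(L_k-l+1)f_k,\qquad q((k,l),(k,l-1))=l,\qquad 1\leq l\leq L_k.
\]
Its transition graph is a star with center $0$ and \textit{branches} $\B_1,\dots,\B_K$. The weights $w(k,l):=\binom{L_k}{l}f_k^{\,l}$, with $w(0)=1$, satisfy detailed balance: for the edge between $x=(k,l-1)$ and $z=(k,l)$,
\begin{equation}\label{eq:db}
w(x)q(x,z)=w(z)q(z,x)=l\binom{L_k}{l}f_k^{\,l}=:c_{k,l}.
\end{equation}

Let $T_{x,z}$ be the hitting time of $z$ for the process started in $x$, with $T_{z,z}=0$. Its mean is finite, since the process is finite and irreducible. Throughout we fix an initial state $(k_1,l_1)\in\B_{k_1}$ and a target state $y=(k_2,l_2)\in\B_{k_2}$ with $k_1\neq k_2$. The \textit{transition time} is
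\[
T:=T_{(k_1,l_1),(k_2,l_2)}.
\]

The results involve the following parameters from~\cite{ZBvL14}:
\begin{equation}\label{eq:par}
\gamma_k:=\limnu\frac{f_k^{L_k}}{\sum_{j\neq k_2}f_j^{L_j}},\qquad
\beta_k:=\limnu\frac{L_kf_k}{L_{k_2}f_{k_2}}\in[0,\infty],\qquad
\alpha:=\limnu\frac{\E T_{(k_1,l_1),0}}{\E T}\in[0,1].
\end{equation}
As in that paper, we assume that $\gamma_k$ exists for every $k\neq k_2$, and we let $K_*:=\{k\neq k_2:\gamma_k>0\}$ index the \textit{dominant} branches. When $\beta_k$ exists for every $k\in K_*$, we put
\[
\A:=\{k\in K_*:0<\beta_k<\infty\},\qquad \SA:=\{k\in K_*:\beta_k=\infty\},\qquad \gamma_{\SA}:=\sum_{k\in\SA}\gamma_k.
\]

\section{Main results}
\label{sec3}

The first two statements are Theorems~3.1 and~3.2 of~\cite{ZBvL14}, with the standing assumptions of that paper written out. We begin with the mean.

\begin{thm}\label{thm:mean}
Let $k_1\neq k_2$, and assume that the limits $\gamma_k$, $k\neq k_2$, exist. Then
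\[
\E T\sim\frac{1}{L_{k_1}}f_{k_1}^{L_{k_1}-1}+\frac{1}{L_{k_2}f_{k_2}}\sum_{k\in K_*}f_k^{L_k},\quad\text{as }\ninf.
\]
\end{thm}

The main theorem describes the transition time on the scale of its mean.

\begin{thm}\label{thm:law}
Assume in addition that the limits $\alpha$ and $\beta_k$, $k\in K_*$, exist. Then
\[
\frac{T}{\E T}\cd Z:=\alpha Y+(1-\alpha)W,\quad\text{as }\ninf,
\]
where $Y$ is exponential with unit mean, $W\geq0$ is independent of $Y$, and for $s\geq0$
\begin{equation}\label{eq:W}
\E e^{-sW}=\frac{1}{1+\Psi(s)},\qquad
\Psi(s):=\sum_{k\in\A}\frac{\gamma_ks}{1+\gamma_ks/\beta_k}+\gamma_{\SA}s.
\end{equation}
\end{thm}

The last statement is a consequence for starvation. Let $\tau_k(t):=\int_0^tI_{\{X(v)\in\B_k\}}\,dv$ be the time during which component $k$ holds the medium up to time $t$.

\begin{thm}\label{thm:starv}
Under the assumptions of Theorem~\ref{thm:law}, let $X(0)=(k_1,l_1)$ and $t(\nu)/\E T_{(k_1,l_1),(k_2,1)}\to\omega\in[0,\infty)$. If $\omega=0$, assume also that $\alpha>0$ or $\SA\neq\emptyset$. Then
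\[
\limnu\pr{\tau_{k_2}(t(\nu))=0}=\pr{Z\geq\omega}.
\]
\end{thm}

This is Theorem~3.3 of~\cite{ZBvL14}, with equality in place of a lower bound. The proviso for $\omega=0$ does not appear there, but Remark~\ref{rem:zero} shows that it cannot be omitted.

\subsection*{Structure of the paper}

Section~\ref{sec4} contains the identity and the bounds that follow from it. Section~\ref{sec5} takes the two limits that prove Theorems~\ref{thm:mean} and~\ref{thm:law}. Theorem~\ref{thm:starv} is deduced in Section~\ref{sec6}, and Section~\ref{sec7} concludes.

\section{Estimates within a single branch}
\label{sec4}

We summarize branch $k$ by its weight, the resistance of its first edge, and its total resistance:
\[
w_k:=\sum_{l=1}^{L_k}w(k,l),\qquad r_k:=\frac1{c_{k,1}}=\frac{1}{L_kf_k},\qquad R_k:=\sum_{l=1}^{L_k}\frac1{c_{k,l}}.
\]
For the target branch we also need
\[
\delta:=\sum_{m=1}^{l_2}\frac{1}{c_{k_2,m}}\sum_{j=0}^{m-1}w(k_2,j).
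\]
Both $w(k,l)$ and $c_{k,l}$ are positive constants times $f_k^{\,l}$, so
\begin{equation}\label{eq:orders}
w_k\sim f_k^{L_k},\qquad R_k\sim r_k,\qquad \delta=O(r_{k_2}),\quad\text{as }\ninf.
\end{equation}

\subsection{A balance equation}

For $\lambda>0$, $x\in\Omega$ and $D\subseteq\Omega$, define
\[
u(x):=\E e^{-\lambda T_{x,y}}\in(0,1],\qquad J(D):=\lambda\sum_{x\in D}w(x)u(x),\qquad J_k:=J(\B_k).
\]

\begin{lem}\label{lem:cut}
If $y\notin D$, then
\[
\sum_{x\in D,\;z\notin D}w(x)q(x,z)\big(u(z)-u(x)\big)=J(D).
\]
\end{lem}

\begin{proof}
Conditioning on the first jump gives $\sum_zq(x,z)(u(z)-u(x))=\lambda u(x)$ for $x\neq y$. Multiply by $w(x)$ and sum over $x\in D$. By~\eqref{eq:db}, the terms with $z\in D$ cancel in pairs.
\end{proof}

\subsection{Bounds along a branch}

We apply the lemma to sets $D$ that are left by a single edge. The resulting bounds hold for all $\nu$ and all $\lambda>0$.

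\begin{prop}\label{prop:branch}
For $k\neq k_2$ and $1\leq l\leq L_k$,
\begin{equation}\label{eq:drop}
r_kJ_k\leq u(0)-u(k,l)\leq R_kJ_k,
\end{equation}
and
\begin{equation}\label{eq:imp}
r_k+\frac1{\lambda w_k}\leq\frac{u(0)}{J_k}\leq R_k+\frac1{\lambda w_k}.
\end{equation}
\end{prop}

\begin{proof}
For $1\leq m\leq l$, Lemma~\ref{lem:cut} with $D=\{(k,j):m\leq j\leq L_k\}$ reads
\[
c_{k,m}\big(u(k,m-1)-u(k,m)\big)=J(D).
\]
The right-hand side lies in $[0,J_k]$, and equals $J_k$ when $m=1$. Dividing by $c_{k,m}$ and summing over $m$ gives~\eqref{eq:drop}. Now average~\eqref{eq:drop} over $l$ with the weights $w(k,l)/w_k$. The middle term becomes $u(0)-J_k/(\lambda w_k)$, and division by $J_k$ gives~\eqref{eq:imp}.
\end{proof}

\begin{prop}\label{prop:target}
With $\bar J:=\sum_{k\neq k_2}J_k$,
\begin{equation}\label{eq:target}
r_{k_2}\bar J\leq1-u(0)\leq R_{k_2}\bar J+\lambda\delta.
\end{equation}
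\end{prop}

\begin{proof}
For $1\leq m\leq l_2$, Lemma~\ref{lem:cut} with $D=\Omega\setminus\{(k_2,j):m\leq j\leq L_{k_2}\}$ reads
\[
c_{k_2,m}\big(u(k_2,m)-u(k_2,m-1)\big)=\bar J+\lambda\sum_{j=0}^{m-1}w(k_2,j)u(k_2,j).
\]
Divide by $c_{k_2,m}$, sum over $m$, and use $u(y)=1$ and $0<u\leq1$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:mean} and~\ref{thm:law}}
\label{sec5}

Write $\bar w:=\sum_{k\neq k_2}w_k$. By~\eqref{eq:orders}, we have $\bar w\to\infty$, $w_k/\bar w\to\gamma_k$ and $\delta=o(r_{k_2}\bar w)$.

\subsection{Asymptotic mean transition time}

Every path from $(k_1,l_1)$ to $y$ passes through $0$, so $\E T=\E T_{(k_1,l_1),0}+\E T_{0,y}$. Fix $\nu$ and let $\lambda\downarrow0$. Then $(1-u(x))/\lambda\to\E T_{x,y}$ and $J_k/\lambda\to w_k$. Dividing~\eqref{eq:drop} and~\eqref{eq:target} by $\lambda$, we obtain in the limit
\[
r_{k_1}w_{k_1}\leq\E T_{(k_1,l_1),0}\leq R_{k_1}w_{k_1},\qquad
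r_{k_2}\bar w\leq\E T_{0,y}\leq R_{k_2}\bar w+\delta.
\]
Hence
\begin{equation}\label{eq:means}
\E T_{(k_1,l_1),0}\sim r_{k_1}w_{k_1},\qquad \E T_{0,y}\sim r_{k_2}\bar w,\quad\text{as }\ninf.
\end{equation}
Since $w_{k_1}\sim f_{k_1}^{L_{k_1}}$ and $\bar w\sim\sum_{k\in K_*}f_k^{L_k}$, adding the two estimates proves Theorem~\ref{thm:mean}. \qed

\subsection{Asymptotic distribution of the transition time}

Fix $s>0$ and take $\lambda=s/\E T$, so that $u(k_1,l_1)=\E e^{-sT/\E T}$. Put $\sigma:=(1-\alpha)s$. By~\eqref{eq:means} and the definition of $\alpha$,
\[
\lambda r_{k_1}w_{k_1}\to\alpha s,\qquad \lambda r_{k_2}\bar w\to\sigma,\qquad \lambda\delta\to0,\quad\text{as }\ninf.
\]
Since $R_k\sim r_k$, the bounds~\eqref{eq:imp} give, for every $k\neq k_2$,
\begin{equation}\label{eq:key}
\frac{J_k}{u(0)}\sim\frac{\lambda w_k}{1+\lambda r_kw_k}.
\end{equation}
Inserting this in~\eqref{eq:drop} for the initial state, we find
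\begin{equation}\label{eq:first}
1-\frac{u(k_1,l_1)}{u(0)}\sim\frac{\lambda r_{k_1}w_{k_1}}{1+\lambda r_{k_1}w_{k_1}}\to\frac{\alpha s}{1+\alpha s}.
\end{equation}

It remains to find the limit of $u(0)$. Let $a_k:=\lambda r_{k_2}w_k$ and $b_k:=r_{k_2}/r_k$. Then $a_k\to\gamma_k\sigma$ for all $k\neq k_2$, and $b_k\to\beta_k$ for $k\in K_*$. By~\eqref{eq:key},
\[
\frac{r_{k_2}J_k}{u(0)}\sim\frac{a_k}{1+a_k/b_k}.
\]
The right-hand side tends to $\gamma_k\sigma/(1+\gamma_k\sigma/\beta_k)$ for $k\in\A$, and to $\gamma_k\sigma$ for $k\in\SA$. For every other $k\neq k_2$ it tends to $0$, being at most $\min\{a_k,b_k\}$. Thus $r_{k_2}\bar J/u(0)\to\Psi(\sigma)$. As $u(0)\leq1$, the bounds~\eqref{eq:target} become $1-u(0)=u(0)\Psi(\sigma)+o(1)$, that is, $u(0)\to1/(1+\Psi(\sigma))$. Together with~\eqref{eq:first}, this yields
\[
\E e^{-sT/\E T}=\frac{u(k_1,l_1)}{u(0)}\cdot u(0)\to\frac{1}{1+\alpha s}\cdot\frac{1}{1+\Psi((1-\alpha)s)}=\E e^{-sZ}.
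\]
For non-negative random variables, convergence of the Laplace transforms at every $s>0$ to that of $Z$ implies convergence in distribution to $Z$~\cite[Section~XIII.1]{F71}. This proves Theorem~\ref{thm:law}. \qed

\subsection{The random variable $W$}
\label{sec53}

For completeness we recall, in a slightly different form, the construction of $W$ in~\cite[Section~5.4]{ZBvL14}. Let $\xi$ be exponential with unit mean. Given $\xi$, let $P_k$, $k\in\A$, be independent Poisson variables with means $\beta_k\xi$. With further independent unit-mean exponential variables $\xi_{k,i}$, set
\[
W:=\gamma_{\SA}\,\xi+\sum_{k\in\A}\frac{\gamma_k}{\beta_k}\sum_{i=1}^{P_k}\xi_{k,i}.
\]
Then $\E(e^{-sW}\mid\xi)=e^{-\xi\Psi(s)}$, and averaging over $\xi$ gives~\eqref{eq:W}.

Given the values of the $P_k$, the variable $Z$ is a finite linear combination of independent variables with densities. It therefore has no atom in $(0,\infty)$. It has no atom at $0$ either if $\alpha>0$ or $\SA\neq\emptyset$.

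\section{Throughput starvation}
\label{sec6}

We now prove Theorem~\ref{thm:starv}. By~\eqref{eq:means}, the parameter $\alpha$ does not depend on $l_2$, so we may take $l_2=1$. The process enters $\B_{k_2}$ through $(k_2,1)$ and stays there for a positive time. Hence $\tau_{k_2}(t)=0$ if and only if $T\geq t$. By Theorem~\ref{thm:law}, $(T-t(\nu))/\E T\cd Z-\omega$, and by Subsection~\ref{sec53} this limit has no atom at $0$. It follows that $\pr{T\geq t(\nu)}\to\pr{Z\geq\omega}$. \qed

\begin{rem}\label{rem:zero}
Take $(L_1,L_2,L_3)=(1,3,1)$ and $f_k(\nu)=\nu$ for all $k$, with initial state $(1,1)$ and target $(3,1)$. Then $\E T\sim\nu^2$, so $t(\nu)=\nu$ corresponds to $\omega=0$. With probability $1/5$ the first two jumps lead to the target, and these jumps take a time with bounded mean. Hence $\limsup_{\ninf}\pr{\tau_3(\nu)=0}\leq4/5$, whereas $\pr{Z\geq0}=1$. In this example $\alpha=0$ and $\SA=\emptyset$.
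\end{rem}

\section{Conclusions}
\label{sec7}

We have derived the asymptotic mean and the limit law of the transition time in a complete partite network from a single balance equation. The proof also explains the form of the limit. By~\eqref{eq:imp}, each branch other than the target behaves like a resistor $r_k$ in series with a capacitor $w_k$, up to a relative error of at most $R_k/r_k-1$ at every frequency $\lambda$. These branches are connected in parallel at the empty state and are charged through the resistor $r_{k_2}$. The function $\Psi$ is the limit of their rescaled total admittance. For $\alpha<1$, the three kinds of dominant branch in~\cite{ZBvL14}, with $\beta_k=0$, $0<\beta_k<\infty$ and $\beta_k=\infty$, are those in which $r_k$ is much larger than, comparable to, or much smaller than $1/(\lambda w_k)$ at $\lambda=1/\E T$.

\end{document}
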